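\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\blk}{\mathsf{blk}}
\newcommand{\Fro}{\mathrm{F}}

\title{Quasi-Polynomial Learning of Gaussian Mixtures\\ with Arbitrary Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ Gaussians in $\R^d$ can be learned from polynomially many samples, but doing so quickly is difficult when $k$ grows. The quasi-polynomial algorithms in the literature require all covariances to lie on a common scale. This excludes even axis-aligned mixtures, in which every component has its own variance in every coordinate.

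We remove this requirement. If the correlation matrix of each component has its spectrum in $[1/\kappa,\kappa]$, then the mixture can be learned to accuracy $\varepsilon$ in Hellinger distance, and hence in total variation, in time
$$d^{\,O(\kappa^2\log(\kappa k/\varepsilon))}.$$
Nothing is assumed about the means, variances, weights or separation. For axis-aligned mixtures the time is $d^{O(\log(k/\varepsilon))}$, where earlier bounds are exponential in $k$. The algorithm is also robust: on an arbitrary input distribution, its Hellinger error is at most ten times that of the best mixture in the class, plus $\varepsilon$. We complement this with a statistical query lower bound of $d^{\Omega(\log k/\log\log d)}$ for axis-aligned mixtures with $k\le d$.
\end{abstract}

\section{Introduction}

Gaussian mixtures are the standard model for data drawn from several subpopulations. In density estimation one observes samples from
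$$p=\sum_{i=1}^k w_i\,\N(\mu_i,\Sigma_i)\qquad\text{on }\R^d$$
and must return a distribution close to $p$. The components may overlap arbitrarily. The two costs of this task behave very differently.
\begin{itemize}
\item[(1)] The \emph{number of samples} is polynomial. It is $\widetilde\Theta(kd^2/\varepsilon^2)$ in general and $\widetilde\Theta(kd/\varepsilon^2)$ for diagonal covariances, and these rates are attained by exponential-time search \citep{ashtiani}.
\item[(2)] The \emph{running time} is polynomial for each fixed $k$ \citep{mv,bakshi}. For unrestricted covariances, however, statistical query algorithms have complexity $d^{\Omega(k)}$ \citep{dks17}.
\end{itemize}

Progress for large $k$ has therefore come from restricting the covariances. When all $\Sigma_i=I_d$, \citet{dk20} and \citet{gkl} gave quasi-polynomial algorithms, and \citet{dodao} obtained polynomial time for means in a fixed ball. A mixture is called well-conditioned if the spectra of all the $\Sigma_i$ lie in one interval whose endpoints have bounded ratio. For such mixtures with bounded parameters, \citet{cks} obtained time $d^{\mathrm{poly}(k/\varepsilon)}$. The work closest to ours is the recent preprint \citep{psd}, which reaches quasi-polynomial time for well-conditioned mixtures by fitting positive semidefinite (PSD) density models.

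None of these quasi-polynomial bounds covers diagonal covariances, one of the most common restrictions in practice. A feature may be nearly constant in one cluster and widely spread in another, and then no change of coordinates makes the mixture well-conditioned. \citet{fos} learned such axis-aligned mixtures, under bounds on the parameters, in polynomial time with exponent $O(k^3)$. All bounds that we know for this class are at least exponential in $k$. We therefore ask:

\begin{itemize}
\item[] \emph{Can Gaussian mixtures be learned in quasi-polynomial time when each component has an arbitrary variance in each coordinate?}
\end{itemize}

\paragraph{Main contributions.} The answer is yes, and the coordinates may also be correlated. The precise statement is in Section~\ref{sec:theory}.

\begin{theorem*}[Informal]
Consider mixtures of $k$ Gaussians whose correlation matrices have spectra in $[1/\kappa,\kappa]$. Given samples from any distribution $p$ on $\R^d$, one can compute in time
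$$d^{\,O(\kappa^2\log(\kappa k/\varepsilon))}$$
a density within Hellinger distance $10\,\OPT+\varepsilon$ of $p$, where $\OPT$ is the Hellinger distance from $p$ to this class. The density can be evaluated and sampled within the same time bound.
\end{theorem*}

The theorem has three consequences.
\begin{enumerate}
\item \textbf{A logarithmic exponent for axis-aligned mixtures.} Taking $\kappa=1$ gives time $d^{O(\log(k/\varepsilon))}$, with no dependence on the size of the parameters. For constant $\varepsilon$ and $k\le d$, the exponent is within a factor $O(\log\log d)$ of our statistical query lower bound.
\item \textbf{Conditioning is needed only for the correlations.} The class contains all well-conditioned mixtures. It also contains everything obtained from them by rescaling each coordinate of each component separately. The resulting components need be neither product measures nor well-conditioned.
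\item \textbf{Robustness to misspecification.} The data need not come from a mixture. The main tool is a list-decoding algorithm that locates one Gaussian component regardless of the rest of the distribution. This is also what lets us treat each component in its own units.
\end{enumerate}

\paragraph{Paper organization.} Section~\ref{sec:prelim} sets up the problem and the objects used by the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} describes the algorithm and derives its guarantees from six lemmas, and Section~\ref{sec:discussion} discusses limitations. The appendices prove the lemmas, the lower bound and the examples.

\section{Preliminary}\label{sec:prelim}

\paragraph{The learning problem.} The learner draws independent samples from an unknown probability measure $p$ on $\R^d$, with $d\ge2$. Error is measured by the Hellinger distance
$$\Hel(p,q)=\Big(\int(\sqrt{\mathrm dp}-\sqrt{\mathrm dq})^2\Big)^{1/2}\in[0,\sqrt2].$$
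Recall that $\TV\le\Hel\le\sqrt{2\TV}$ and that $\Hel^2$ is jointly convex. The output need not be a Gaussian mixture. We count real arithmetic operations. Elementary functions and Gaussian or uniform draws have unit cost, and a symmetric eigendecomposition has polynomial cost.

\paragraph{Score functions.} For a density $q$ on $\R^j$ and $t>0$, write $q_t=q*\N(0,tI_j)$. Its score is $\nabla\log q_t$. We use the following consequence of the identity $\frac{\mathrm d}{\mathrm dt}\KL(\nu_t\|q_t)=-\frac12\E_{\nu_t}\|\nabla\log(\nu_t/q_t)\|^2$. By Tweedie's formula, it is the mismatched estimation formula of \citet{verdu} written in terms of scores.

\begin{fact}\label{fact:score}
If $\nu$ and $q$ are probability densities on $\R^j$ with finite second moments, then
$$\int_0^\infty\E_{y\sim\nu_t}\|\nabla\log\nu_t(y)-\nabla\log q_t(y)\|^2\,\mathrm dt\le2\,\KL(\nu\|q).$$
\end{fact}

\paragraph{Warm starts.} Let $f=\N(\mu,\Sigma)$, $g=\N(\widehat\mu,\widehat\Sigma)$ and $B,J\ge1$. We call $g$ a \emph{$(B,J)$-warm start} for $f$ if $B^{-1}\widehat\Sigma\preceq\Sigma\preceq B\widehat\Sigma$ and
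\begin{equation}\label{eq:warm}
\mathrm{tr}\big(\widehat\Sigma^{-1}\Sigma+\Sigma^{-1}\widehat\Sigma-2I\big)+\|\widehat\Sigma^{-1/2}(\widehat\mu-\mu)\|^2\le J.
\end{equation}
This property is preserved when the same invertible affine map is applied to $f$ and $g$.

\paragraph{Squared-Hermite densities.} Let $h_\beta$, $\beta\in\mathbb{Z}_{\ge0}^j$, be the orthonormal Hermite polynomials for $\N(0,I_j)$. Given a list $\mathcal L$ of Gaussians on $\R^j$ and a degree $D$, collect the functions
$$\sqrt{g(x)}\;h_\beta\big(\widehat\Sigma^{-1/2}(x-\widehat\mu)\big),\qquad g=\N(\widehat\mu,\widehat\Sigma)\in\mathcal L,\quad|\beta|\le D,$$
into a vector $\varphi(x)\in\R^N$, where $N\le|\mathcal L|(j+1)^D$. The functions belonging to one $g$ are orthonormal in $L^2(\R^j)$. Let $\mathcal A$ be the set of $N\times N$ PSD matrices of trace one that are block diagonal, with one block for each $g$. Then
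$$\mathcal Q(\mathcal L,D)=\{q_A=\varphi^\top A\varphi:\ A\in\mathcal A\}$$
is a convex set of probability densities. It contains $gP^2$ whenever $g\in\mathcal L$, $\deg P\le D$ and $\E_gP^2=1$. Models of this kind go back to \citet{gallant} and \citet{rudi}, and PSD models are applied to Gaussian mixtures in \citep{psd}. For $q\in\mathcal Q(\mathcal L,D)$, one can evaluate $q$ and $\nabla\log q_t$ in time $\mathrm{poly}(|\mathcal L|)(j+1)^{O(D)}$, and sample from $q$ in the same expected time (Appendix~\ref{app:operations}).

\paragraph{Notation.} We identify a measure with its density when it has one. Inequalities such as $p\ge\alpha\nu$ are inequalities between measures. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_\Fro$. The symbols $c,C,C_1,\dots$ and $O(\cdot)$ involve only universal constants.

\section{Main theory}\label{sec:main}

\subsection{Assumptions}

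We make no assumption on $p$, and restrict only the class with which the learner competes. Fix a known partition of the coordinates into blocks of size at most $b$, and let $\blk(\Sigma)$ be the block-diagonal part of $\Sigma$. The main case is $b=1$, where $\blk(\Sigma)$ is the diagonal matrix of variances.

\begin{definition}[Bounded correlations]\label{def:class}
For $\kappa\ge1$, let $\mathcal M_{k,\kappa}$ be the set of mixtures of at most $k$ nondegenerate Gaussians $\N(\mu_i,\Sigma_i)$ such that
\begin{equation}\label{eq:class}
\kappa^{-1}\blk(\Sigma_i)\preceq\Sigma_i\preceq\kappa\,\blk(\Sigma_i)\qquad\text{for every }i.
\end{equation}
\end{definition}

For $b=1$, condition \eqref{eq:class} says that the correlation matrix of each component has its spectrum in $[1/\kappa,\kappa]$. It does not relate different components to one another. The following examples are verified in Appendix~\ref{app:examples}.

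\begin{example}\label{ex:diag}
Every mixture with diagonal covariances has $\kappa=1$. So does every mixture whose covariances are block diagonal for the given partition, however ill-conditioned the blocks are.
\end{example}

\begin{example}\label{ex:scaled}
Let $\Sigma_i=W_i\Gamma_iW_i$, where $W_i$ is any positive diagonal matrix and $\Gamma_i$ has condition number at most $\kappa$. Then \eqref{eq:class} holds. The case $W_i=I_d$ covers well-conditioned mixtures.
\end{example}

\begin{example}\label{ex:factor}
In a mixture of $k$ factor analyzers, $\Sigma_i=\Psi_i+U_iU_i^\top$ with $\Psi_i$ positive diagonal and $U_i\in\R^{d\times r}$. Suppose that $\|\Psi_i^{-1/2}U_i\|\le a$ for some $a\ge1$. For $\varepsilon\le1/2$, the mixture is within Hellinger distance $\varepsilon$ of $\mathcal M_{k',1}$, where $k'=k(ar/\varepsilon)^{O(r)}$.
\end{example}

\subsection{Theory}\label{sec:theory}

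\begin{theorem}\label{thm:main}
There is an algorithm that takes $k$, $\kappa$, $\varepsilon\in(0,1/2]$ and samples from an arbitrary distribution $p$ on $\R^d$, uses
$$d^{\,O(\kappa^2\log(\kappa k/\varepsilon))}\,(k/\varepsilon)^{O(b)}$$
samples and time, and returns a squared-Hermite density $\widehat p$. With probability at least $1-\varepsilon$,
$$\Hel(p,\widehat p)\le10\,\OPT+\varepsilon,\qquad\text{where}\quad\OPT=\inf_{m\in\mathcal M_{k,\kappa}}\Hel(p,m).$$
The same bound covers the time to evaluate $\widehat p$ and the expected time to sample from it.
\end{theorem}

The second factor is absorbed by the first when $b=O(\log d)$. If $p\in\mathcal M_{k,\kappa}$, the theorem gives $\TV(p,\widehat p)\le\varepsilon$. For axis-aligned mixtures, it replaces the exponent $O(k^3)$ of \citet{fos} by $O(\log(k/\varepsilon))$ and removes their parameter bounds, although their output is a mixture and ours is not. Relative to \citep{psd}, the gain is that the covariances need no common scale and may have unbounded condition numbers. We do not claim a better exponent on well-conditioned mixtures. By Example~\ref{ex:factor}, the theorem also learns mixtures of factor analyzers in time $d^{O(\log k+r\log(ar/\varepsilon))}$.

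The proof rests on the following list-decoding theorem. It allows the adversary to delete half of a Gaussian and then hide the remainder among arbitrary data.

\begin{theorem}\label{thm:list}
There is an algorithm $\mathsf{Decode}$ that takes $K\ge1$, $\alpha\in(0,1/2]$ and samples from an arbitrary $p$, runs in time $d^{O(K^2\log(K/\alpha))}$, and returns $O(\alpha^{-3}\log d)$ Gaussians. Suppose that $f=\N(\mu,\Sigma)$ and a probability density $\nu$ satisfy
$$K^{-1}I_d\preceq\Sigma\preceq KI_d,\qquad\nu\le2f,\qquad p\ge\alpha\nu.$$
Then with probability at least $1/2$, the list contains a $(K^2,\,CK^2\log(K/\alpha))$-warm start for $f$.
\end{theorem}

For constant $K$, this recovers the mean in Euclidean norm and the covariance in Frobenius norm to within $O(\sqrt{\log(1/\alpha)})$. Polylogarithmic error in quasi-polynomial time was known for the mean of a spherical Gaussian \citep{dks18,kss}. For unknown covariance, the guarantees of \citet{ik} and \citet{dklpp} have error polynomial in $1/\alpha$, but require no spectral bounds.

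The last result indicates that superpolynomial time is needed already for diagonal covariances. A statistical query with tolerance $\tau$ specifies a function $\phi:\R^d\to[-1,1]$ and receives $\E_p\phi$ up to an adversarial error of size $\tau$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $d$ and all $k\le d$ with $r=\lfloor c\log k/\log\log d\rfloor\ge1$. Suppose that a statistical query algorithm with tolerance $d^{-r/4}$ learns every mixture of $k$ axis-aligned Gaussians to total variation error $1/10$ with probability $2/3$. Then it makes at least $d^{r/4}$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Our algorithm uses individual samples, so it is not a statistical query algorithm. Theorem~\ref{thm:lower} is evidence that its exponent is nearly optimal, and not a lower bound for all algorithms.
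\end{remark}

\section{Analysis}\label{sec:analysis}

The proof has four steps. Steps 1 and 2 convert a warm start into a density and a density back into a warm start. Step 3 alternates them while revealing one coordinate at a time. Step 4 handles the unknown scales. The idea of refreshing warm starts from learned scores along a sequence of problems is due to \citet{gkl}, who use decreasing noise levels and identity covariances. Every call below uses fresh samples.

\paragraph{Step 1. From a warm start to a density.} A warm start may have little overlap with its target. A low-degree polynomial nevertheless corrects it.

\begin{lemma}\label{lem:approx}
Let $g$ be a $(B,J)$-warm start for $f$, let $\delta\in(0,1/2]$, and let $D\ge2J+3B\log(1/\delta)$ be an integer. There is a polynomial $P$ of degree at most $D$ with $\E_gP^2=1$ and $\Hel^2(f,gP^2)\le2\delta$. If also $\delta\le(B+J)^{-2}$, then $f'=(gP^2+g)/2$ satisfies $\KL(\nu\|f')\le7$ for every probability density $\nu\le2f$.
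\end{lemma}

We find the correction by maximum likelihood over $\mathcal Q(\mathcal L,D)$. What we need from the fit is its first-order optimality condition, which is classical for mixture likelihoods \citep{lindsay}.

\begin{lemma}\label{lem:fit}
For $\tau\in(0,1/2]$, there is a procedure $\mathsf{Fit}(\mathcal L,D,\tau)$ that draws samples from an arbitrary $p$ on $\R^j$, runs in time $\mathrm{poly}(|\mathcal L|/\tau)(j+1)^{O(D)}$, and returns an everywhere positive $\widehat q\in\mathcal Q(\mathcal L,D)$. With probability at least $1-\tau$,
\begin{equation}\label{eq:foc}
\E_p[q/\widehat q\,]\le1+\tau\qquad\text{for all }q\in\mathcal Q(\mathcal L,D).
\end{equation}
\end{lemma}

Suppose that $p\ge\alpha\nu$ and $\nu\le2f$, that $\mathcal L$ contains a $(B,J)$-warm start for $f$, and that $D\ge2J+6B\log(B+J)$. The density $f'$ of Lemma~\ref{lem:approx} then belongs to $\mathcal Q(\mathcal L,D)$. Jensen's inequality and \eqref{eq:foc} give
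\begin{equation}\label{eq:reset}
\KL(\nu\|\widehat q)=\KL(\nu\|f')+\E_\nu\log\frac{f'}{\widehat q}\le7+\log\Big(\frac1\alpha\E_p\frac{f'}{\widehat q}\Big)\le7+\log\frac2\alpha.
\end{equation}
The right-hand side does not depend on $J$, on the length of the list, or on the rest of $p$. This is why errors will not accumulate.

\paragraph{Step 2. From a density to a warm start.} The score of a smoothed Gaussian is affine and determines its parameters. We read them from the score of $q$ at typical points of $\nu$. The technique of comparing a smoothed score with that of the generating component, only at typical points, is used for spherical mixtures by \citet[Example~2]{jzl}. We need an averaged comparison for general $q$, which we obtain from Fact~\ref{fact:score}.

Given $K$, a density $q$ on $\R^j$ and points $x,x'$, the procedure $\mathsf{Read}(q,x,x')$ is as follows.
\begin{enumerate}
\item Draw $t$ uniformly from $[1,2]$, and put $s=\nabla\log q_t$.
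\item Draw a uniformly random orthonormal basis $o_1,\dots,o_j$, and independently $r>0$ with $r^2/t\sim\chi^2_j$. Define a matrix $\Gamma$ by
$$\Gamma o_a=\frac{s(x-ro_a)-s(x+ro_a)}{2r},\qquad a=1,\dots,j.$$
\item Let $\widehat\Lambda$ be the Frobenius projection of $\Gamma$ onto the symmetric matrices with spectrum in $[(K+t)^{-1},(K^{-1}+t)^{-1}]$.
\item Draw $y\sim\N(x',tI_j)$ and return $\N\big(y+\widehat\Lambda^{-1}s(y),\ \widehat\Lambda^{-1}-tI_j\big)$.
\end{enumerate}
The returned covariance always has its spectrum in $[1/K,K]$. In the next two lemmas, $f$ is a Gaussian on $\R^j$ whose covariance has its spectrum in $[1/K,K]$, and $\nu\le2f$ is a probability density.

\begin{lemma}\label{lem:read}
Let $q$ have finite second moment and satisfy $\KL(\nu\|q)\le L$, where $L\ge1$. If $x,x'$ are independent samples from $\nu$, then with probability at least $1/2$, the output of $\mathsf{Read}(q,x,x')$ is a $(K^2,C_1K^2L)$-warm start for $f$.
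\end{lemma}

\begin{lemma}\label{lem:extend}
Let $\nu^-$ be the marginal of $\nu$ on the first $j-1$ coordinates, and let $q$ be a density on $\R^{j-1}$. If $z\sim\nu$, then with probability at least $1/2$,
$$\KL\big(\nu\,\|\,q\otimes\N(z_j,K)\big)\le\KL(\nu^-\|q)+\log K+5.$$
\end{lemma}

\paragraph{Step 3. Alternating the two conversions.} We now prove Theorem~\ref{thm:list}. Write $p^{(j)},\nu^{(j)},f^{(j)}$ for the marginals on the first $j$ coordinates. They inherit all three hypotheses of the theorem. Set
\begin{equation}\label{eq:params}
L=12+\log(2K/\alpha),\qquad B=K^2,\qquad J=C_1K^2L,
\end{equation}
and let $D_0=\lceil2J+6B\log(B+J)\rceil$ and $M=\lceil4\alpha^{-3}\log(4d)\rceil$.

The algorithm $\mathsf{Decode}$ starts from the unit mass $q^{(0)}$ on $\R^0$. For $j=1,\dots,d$, it does the following.
\begin{enumerate}
\item Form a list $\mathcal L_j$ from $M$ independent trials. Each trial draws $z,x,x'$ from $p^{(j)}$ and contributes $\mathsf{Read}\big(q^{(j-1)}\otimes\N(z_j,K),x,x'\big)$.
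\item Compute $q^{(j)}=\mathsf{Fit}(\mathcal L_j,D_0,1/(4d))$ on samples from $p^{(j)}$.
\end{enumerate}
The output is $\mathcal L_d$. Each density passed to $\mathsf{Read}$ is again a squared-Hermite density, so its smoothed score is computable. Since $D_0=O(K^2\log(K/\alpha))$, the running time is as claimed.

We maintain the invariant
\begin{equation}\label{eq:invariant}
\KL(\nu^{(j)}\|q^{(j)})\le7+\log(2/\alpha),
\end{equation}
which is trivial for $j=0$. Suppose that it holds for $j-1$. Because $p^{(j)}\ge\alpha\nu^{(j)}$, each sample can be generated by a coin flip that selects $\nu^{(j)}$ with probability $\alpha$. All three samples of a trial thus come from $\nu^{(j)}$ with probability $\alpha^3$.

Given this event, Lemma~\ref{lem:extend} shows that the KL divergence from $\nu^{(j)}$ to the extended density is at most $L$ with probability at least $1/2$. Lemma~\ref{lem:read} then yields a $(B,J)$-warm start for $f^{(j)}$ with conditional probability at least $1/2$. Hence $\mathcal L_j$ fails to contain one with probability at most $(1-\alpha^3/4)^M\le1/(4d)$. If it contains one and $\mathsf{Fit}$ succeeds, then \eqref{eq:reset} restores \eqref{eq:invariant}. Each stage fails with probability at most $1/(2d)$, and Theorem~\ref{thm:list} follows. \qed

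\paragraph{Step 4. Guessing the scales and assembling the mixture.} $\mathsf{Decode}$ needs the covariance only up to a spectral factor. Very few samples from a component suffice for this.

\begin{lemma}\label{lem:scale}
Let $f=\N(\mu,\Sigma)$ satisfy \eqref{eq:class}, and let $\nu\le2f$ be a probability density. Let $y^1,z^1,\dots,y^n,z^n$ be independent samples from $\nu$, where $n=\lceil C_2(b+\log d)\rceil$, and define
\begin{equation}\label{eq:S}
S=\blk\Big(\frac1n\sum_{a=1}^n(y^a-z^a)(y^a-z^a)^\top\Big)^{1/2}.
\end{equation}
With probability at least $1/2$, the matrix $S$ is invertible and $S^{-1}\Sigma S^{-1}$ has its spectrum in $[1/(400\kappa),400\kappa]$.
\end{lemma}

We can therefore afford to guess which samples belong to one component. Such guessing also underlies the compression schemes of \citet{ashtiani}. There the guess has to describe the component accurately, which costs time exponential in $d$.

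The algorithm for Theorem~\ref{thm:main} takes $\alpha=\varepsilon^2/(400k)$ and $K=400\kappa$, with $B,J$ as in \eqref{eq:params} and $n$ as in Lemma~\ref{lem:scale}.
\begin{enumerate}
\item Start with $\mathcal L=\{\N(0,I_d)\}$ and run $T=\lceil4\alpha^{-2n}\log(2k/\varepsilon)\rceil$ rounds. In each round, draw $2n$ samples from $p$ and form $S$ by \eqref{eq:S}. If $S$ is invertible, run $\mathsf{Decode}$ on the law of $S^{-1}X$, where $X\sim p$, push the returned Gaussians forward by $S$, and add them to $\mathcal L$.
\item Return $\widehat p=\mathsf{Fit}(\mathcal L,D,\alpha)$, where $D=\lceil2J+3B\log(1/\alpha)\rceil$.
\end{enumerate}
Here $T=(k/\varepsilon)^{O(b+\log d)}$ and $D=O(\kappa^2\log(\kappa k/\varepsilon))$, which gives the stated running time. For the error bound we use one more consequence of \eqref{eq:foc}.

\begin{lemma}\label{lem:hellinger}
Let $p$ be a probability measure, and let $q$ and $\widehat q>0$ be probability densities with $\E_p[q/\widehat q\,]\le1+\tau$. Then $\Hel(p,\widehat q)\le2\Hel(p,q)+\sqrt\tau$.
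\end{lemma}

Fix $m=\sum_iw_if_i\in\mathcal M_{k,\kappa}$ with $\eta:=\Hel(p,m)\le\OPT+\varepsilon/100$. Let $p_{\rm ac}$ be the density of the absolutely continuous part of $p$, and let $\Omega=\{p_{\rm ac}\ge m/4\}$. Outside $\Omega$ we have $(\sqrt m-\sqrt{p_{\rm ac}})^2\ge m/4$, so $m(\Omega^c)\le4\eta^2$. Call component $i$ \emph{visible} if $w_i\ge8\alpha$ and $f_i(\Omega)\ge1/2$. The remaining components have total weight
$$w_0\le8k\alpha+2m(\Omega^c)\le8k\alpha+8\eta^2.$$

For a visible component, the conditional law $\nu_i=f_i(\,\cdot\mid\Omega)$ satisfies $\nu_i\le2f_i$ and $p\ge\frac14w_if_i(\Omega)\nu_i\ge\alpha\nu_i$. In a given round, all $2n$ samples used for $S$ come from $\nu_i$ with probability $\alpha^{2n}$. By Lemma~\ref{lem:scale}, Step 3 and affine invariance, the round adds a $(B,J)$-warm start for $f_i$ with probability at least $\alpha^{2n}/4$. Thus, with probability at least $1-\varepsilon/2$, every visible $f_i$ has a warm start $g_i\in\mathcal L$.

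On this event, let $P_i$ be given by Lemma~\ref{lem:approx} with $\delta=\alpha$, and put
$$q^\star=\sum_{i\text{ visible}}w_i\,g_iP_i^2+w_0\,\N(0,I_d)\in\mathcal Q(\mathcal L,D).$$
Joint convexity gives $\Hel^2(m,q^\star)\le2\alpha+2w_0\le18k\alpha+16\eta^2$. Therefore $\Hel(p,q^\star)\le5\eta+\sqrt{18k\alpha}$. The final call to $\mathsf{Fit}$ fails with probability at most $\alpha\le\varepsilon/2$. When it succeeds, Lemma~\ref{lem:hellinger} and $\sqrt{k\alpha}=\varepsilon/20$ yield
$$\Hel(p,\widehat p)\le10\eta+2\sqrt{18k\alpha}+\sqrt\alpha\le10\,\OPT+\frac{\varepsilon}{10}+\frac{\varepsilon}{2}.$$
This proves Theorem~\ref{thm:main}. \qed

\section{Discussion}\label{sec:discussion}

We have shown that Gaussian mixtures with bounded correlations can be learned robustly in quasi-polynomial time, whatever their variances. The structure of the covariances enters only through Lemma~\ref{lem:scale}. The same algorithm applies to any family whose covariances can be estimated efficiently up to a constant spectral factor, from polylogarithmically many samples of any $\nu\le2f$.

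Several questions remain. Our output is not a mixture of $k$ Gaussians, and we do not know a proper learner with the same running time. The sample size is quasi-polynomial, although polynomially many samples suffice statistically. If $p$ is at total variation distance $\eta$ from the class, Theorem~\ref{thm:main} gives error $O(\sqrt\eta)+\varepsilon$, and it would be good to obtain a bound nearly linear in $\eta$. Finally, a factor $\log\log d$ separates the exponents of Theorems~\ref{thm:main} and~\ref{thm:lower}.

\appendix

\section{Proof of Lemma~\ref{lem:approx}}

After an affine change of variables, $g=\N(0,I)$ and $f=\bigotimes_a\N(m_a,\lambda_a)$, where
$$\lambda_a\in[1/B,B],\qquad\sum_a\Big(\frac{(\lambda_a-1)^2}{\lambda_a}+m_a^2\Big)\le J.$$
Let $\psi=\sqrt{f/g}$, a unit vector in $L^2(g)$, and let $\psi_n$ be its Hermite part of total degree $n$. Norms of functions are taken in $L^2(g)$ unless indicated otherwise.

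\paragraph{The Hermite tail.} The series $\Phi(z)=\sum_nz^n\|\psi_n\|^2$ factorizes over coordinates, so we first consider a single coordinate with parameters $(m,\lambda)$. For $z\in(0,1)$ we have $\Phi(z)=\E[\psi(X)\psi(Y)]$, where $X,Y$ are standard Gaussians with correlation $z$. The variables $U=(X+Y)/\sqrt2$ and $V=(X-Y)/\sqrt2$ are independent, with variances $1+z$ and $1-z$. Moreover,
$$\psi(X)\psi(Y)=\lambda^{-1/2}\exp\Big(\frac{\lambda-1}{4\lambda}(U^2+V^2)+\frac{mU}{\sqrt2\,\lambda}-\frac{m^2}{2\lambda}\Big).$$
With $\rho=(\lambda-1)/(\lambda+1)$, the two Gaussian integrals give
$$\Phi(z)=\sqrt{\frac{1-\rho^2}{1-\rho^2z^2}}\;\exp\Big(\frac{m^2(z-1)}{2(1+\lambda)(1-\rho z)}\Big).$$
The right-hand side is analytic for $|\rho z|<1$, so the series converges to it on that disc.

Take $z=1+1/(2B)$, so that $z^2-1\le2/B$. Then $1-\rho^2z^2=(1-\rho^2)(1-u)$, where
$$u=(z^2-1)\frac{(\lambda-1)^2}{4\lambda}\le\frac{(\lambda-1)^2}{2B\lambda}\le\frac12.$$
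In particular $|\rho z|<1$, and the square root equals $(1-u)^{-1/2}\le e^u$. Also $(1+\lambda)(1-\rho z)=2-(\lambda-1)(z-1)\ge3/2$, so the exponent is at most $m^2/(6B)$. Multiplying over coordinates gives $\Phi(z)\le e^{J/(2B)}$.

Let $P_0=\sum_{n\le D}\psi_n$. Since $\log z\ge1/(3B)$,
$$\|\psi-P_0\|^2\le z^{-D}\Phi(z)\le\exp\Big(\frac J{2B}-\frac D{3B}\Big)\le\delta.$$
Put $P=P_0/\|P_0\|$. Then $\Hel^2(f,gP^2)\le\|\psi-P\|^2=2-2\|P_0\|\le2-2\sqrt{1-\delta}\le2\delta$.

\paragraph{The KL bound.} Let $\mathcal E=\{|\psi-P_0|>\psi/2\}$. Then $f(\mathcal E)=\E_g[\psi^2\mathbf 1_{\mathcal E}]\le4\delta$. Outside $\mathcal E$ we have $P^2\ge P_0^2\ge\psi^2/4$, so $f/f'\le8$. Everywhere we have $f/f'\le2f/g$. Using $\nu\le2f$ and the Cauchy--Schwarz inequality,
$$\KL(\nu\|f')\le\log2+\log8+2\,\E_f\big[\mathbf 1_{\mathcal E}|\log(f/g)|\big]\le\log16+4\sqrt\delta\,\|\log(f/g)\|_{L^2(f)}.$$
Under $f$, write $x_a=m_a+\sqrt{\lambda_a}\xi_a$ with independent standard Gaussians $\xi_a$. Then
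$$\log\frac fg=\sum_a\Big(\frac{\lambda_a-1}2\xi_a^2+m_a\sqrt{\lambda_a}\,\xi_a+\frac{m_a^2-\log\lambda_a}2\Big).$$
The mean lies in $[0,J/2]$, because $-\log\lambda\le1/\lambda-1$. The variance is $\sum_a\big((\lambda_a-1)^2/2+\lambda_am_a^2\big)\le BJ$. Hence $\|\log(f/g)\|_{L^2(f)}\le B+J$, and $\KL(\nu\|f')\le\log16+4<7$. \qed

\section{Proof of Lemma~\ref{lem:fit}}

Let $G=\|\varphi\|^2/N=q_{I/N}$, which is positive everywhere. For $A\in\mathcal A$ put $r_A=q_A/G\in[0,N]$. Set $u=\tau/4$ and $R=N/u$, and consider the concave function
$$F(A)=\E_p\log(u+r_A).$$
For every $x$, the gradient of $A\mapsto\log(u+r_A(x))$ has Frobenius norm at most $R$. The set $\mathcal A$ has diameter at most $2$. Projection onto it amounts to diagonalizing the blocks and projecting the eigenvalues onto the simplex.

For a concave objective with these bounds, $n$ steps of projected stochastic gradient ascent with step size $2/(R\sqrt n)$ produce an averaged iterate $\bar A$ with $\E[\max F-F(\bar A)]\le2R/\sqrt n$ \citep{njls}. Let $\theta=u/R^2$. By Markov's inequality, some $n=\mathrm{poly}(N/\tau)$ ensures that $\max F-F(\bar A)\le u\theta$ with probability at least $1-\tau$.

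On this event, fix $A\in\mathcal A$ and let $W=(r_A-r_{\bar A})/(u+r_{\bar A})$. We have $|W|\le R$ and $\theta R\le1/2$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$u\theta\ge F(\bar A+\theta(A-\bar A))-F(\bar A)=\E_p\log(1+\theta W)\ge\theta\,\E_pW-\theta^2R^2.$$
Thus $\E_pW\le2u$. The procedure returns $\widehat q=(uG+q_{\bar A})/(1+u)\in\mathcal Q(\mathcal L,D)$. It satisfies $q_A/\widehat q\le(1+u)(1+W)$, so $\E_p[q_A/\widehat q\,]\le(1+u)(1+2u)\le1+\tau$. \qed

\section{Proof of Lemma~\ref{lem:read}}

Write $f=\N(\mu,\Sigma)$ and $\Lambda=(\Sigma+tI)^{-1}$. Define
$$e(v)=\nabla\log q_t(v)-\nabla\log f_t(v)=s(v)+\Lambda(v-\mu).$$
Apply Fact~\ref{fact:score} to the pairs $(\nu,q)$ and $(\nu,f)$, noting that $\KL(\nu\|f)\le\log2$. This gives
\begin{equation}\label{eq:scoreerr}
\E_t\,\E_{v\sim\nu_t}\|e(v)\|^2\le4L+4\log2\le7L.
\end{equation}
Given $t$, each vector $\pm ro_a$ has law $\N(0,tI)$. Each of the points $x\pm ro_a$ and $y$ therefore has law $\nu_t$.

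\paragraph{The covariance.} By the definition of $\Gamma$,
$$r^2\|\Gamma-\Lambda\|_\Fro^2=\frac14\sum_{a=1}^j\|e(x-ro_a)-e(x+ro_a)\|^2.$$
By \eqref{eq:scoreerr} this has mean at most $7jL$, so it is at most $70jL$ with probability at least $0.9$. The Chernoff bound gives $\mathbb P(\chi_j^2\le j/300)\le(\exp(1)/300)^{j/2}<0.1$, and $t\ge1$. The matrix $\Lambda$ belongs to the convex set onto which $\Gamma$ is projected. Hence, with probability at least $0.8$, the error $\Delta=\widehat\Lambda-\Lambda$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta\|_\Fro^2\le\|\Gamma-\Lambda\|_\Fro^2\le21000L.
\end{equation}

Both $\Sigma$ and $\widehat\Sigma=\widehat\Lambda^{-1}-tI$ have their spectra in $[1/K,K]$, so $K^{-2}\widehat\Sigma\preceq\Sigma\preceq K^2\widehat\Sigma$. For $\lambda\in[1/K,K]$ and $t\le2$ we have $(\lambda+t)^2/\lambda\le9K$. Thus
\begin{equation}\label{eq:opnorm}
\|\widehat\Sigma^{-1/2}\widehat\Lambda^{-1}\|^2\le9K,\qquad\|\Lambda^{-1}\Sigma^{-1/2}\|^2\le9K.
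\end{equation}
Since $\Sigma-\widehat\Sigma=\widehat\Lambda^{-1}\Delta\Lambda^{-1}$,
$$\mathrm{tr}\big(\widehat\Sigma^{-1}\Sigma+\Sigma^{-1}\widehat\Sigma-2I\big)=\|\widehat\Sigma^{-1/2}(\Sigma-\widehat\Sigma)\Sigma^{-1/2}\|_\Fro^2\le81K^2\|\Delta\|_\Fro^2.$$

\paragraph{The mean.} The returned mean $\widehat\mu$ satisfies
$$\widehat\mu-\mu=\widehat\Lambda^{-1}\big(\Delta(y-\mu)+e(y)\big).$$
Given $t$, the point $y$ is independent of $\Delta$, because it is built from the second sample $x'$. Its law satisfies $\nu_t\le2f_t$. Therefore
$$\E\big[\|\Delta(y-\mu)\|^2\mid t,\Delta\big]\le2(K+2)\|\Delta\|_\Fro^2\le6K\|\Delta\|_\Fro^2.$$
By Markov's inequality and \eqref{eq:scoreerr}, each of the bounds $\|\Delta(y-\mu)\|^2\le60K\|\Delta\|_\Fro^2$ and $\|e(y)\|^2\le70L$ holds with probability at least $0.9$. When both hold, \eqref{eq:opnorm} gives
$$\|\widehat\Sigma^{-1/2}(\widehat\mu-\mu)\|^2\le18K\big(60K\|\Delta\|_\Fro^2+70L\big).$$
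Together with \eqref{eq:Delta}, this shows that the left-hand side of \eqref{eq:warm} is $O(K^2L)$ with probability at least $0.6$. \qed

\section{Proofs of Lemmas~\ref{lem:extend}, \ref{lem:scale} and~\ref{lem:hellinger}}

\paragraph{Proof of Lemma~\ref{lem:extend}.} Let $g$ be the density of $\N(z_j,K)$. By the chain rule,
$$\KL(\nu\|q\otimes g)=\KL(\nu^-\|q)+\E_{x\sim\nu}\log\frac{\nu(x_j\mid x_{<j})}{f(x_j\mid x_{<j})}+\E_{x\sim\nu}\log\frac{f(x_j\mid x_{<j})}{g(x_j)}.$$
The second term is at most $\KL(\nu\|f)\le\log2$, again by the chain rule. The conditional variance of $x_j$ under $f$ is at least $1/K$, so the third term is at most $\log K+\E_{x\sim\nu}(x_j-z_j)^2/(2K)$. The last fraction has mean $\mathrm{Var}_\nu(x_j)/K\le2$ over $z\sim\nu$. It is therefore at most $4$ with probability at least $1/2$. \qed

\paragraph{Proof of Lemma~\ref{lem:scale}.} Fix a block $\mathcal I$. For independent $y,z\sim\nu$, let $\xi=\Sigma_{\mathcal I\mathcal I}^{-1/2}(y-z)_{\mathcal I}$. This vector is symmetric, and its law is at most $4\,\N(0,2I)$. Hence it is sub-Gaussian with a universal constant, and every unit vector $v$ satisfies
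$$\E\langle v,\xi\rangle^2\le8,\qquad\mathbb P\big(|\langle v,\xi\rangle|<1/8\big)\le\frac1{\sqrt{4\pi}}<\frac13.$$
It follows that $I/96\preceq\mathrm{Cov}(\xi)\preceq8I$.

We use \citet[Theorem~4.6.1]{vershynin}: if an $n\times b'$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $K_0$, then with probability at least $1-2e^{-u^2}$ all its singular values are within $CK_0^2(\sqrt{b'}+u)$ of $\sqrt n$. Apply this to copies of $\mathrm{Cov}(\xi)^{-1/2}\xi$, with $u^2=\log(4d)$. For large $C_2$, the singular values lie in $[\sqrt n/2,3\sqrt n/2]$ with probability at least $1-1/(2d)$. A union bound over the blocks gives
$$\blk(\Sigma)/384\preceq S^2\preceq18\,\blk(\Sigma)$$
with probability at least $1/2$. Combining this with \eqref{eq:class} completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:hellinger}.} Let $h=\Hel(p,q)$, and let $r=\sqrt{p_{\rm ac}\,q}$, so that $h^2=2-2\int r$. The distance $\Hel$ is a metric on all finite measures. Since $r$ lies pointwise between $p_{\rm ac}$ and $q$, we have $\Hel(p,r)\le h$. Moreover,
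$$\Hel^2(r,\widehat q)\le\int\frac{(r-\widehat q)^2}{\widehat q}=\int\frac{p_{\rm ac}\,q}{\widehat q}-2\int r+1\le\tau+h^2.$$
The triangle inequality gives the claim. \qed

\section{Operations on squared-Hermite densities}\label{app:operations}

Diagonalizing $A$ writes $q_A$ as a convex combination of at most $N$ densities $gP^2$ with $\deg P\le D$ and $\E_gP^2=1$. Evaluation is immediate.

For the score, let $X\sim g$ and $Z\sim\N(0,I_j)$ be independent. Then
$$(gP^2)_t(y)=g_t(y)\;\E\big[P(X)^2\mid X+\sqrt tZ=y\big].$$
The conditional law of $X$ is Gaussian, with fixed covariance and a mean that is affine in $y$. The conditional expectation is thus a polynomial in $y$ of degree at most $2D$, computable from Gaussian moments in time $(j+1)^{O(D)}$. This gives $q_t$ and $\nabla q_t$ in closed form.

For sampling, pick one term and change variables so that $g=\N(0,I_j)$. For $\theta\in(0,1)$, the Cauchy--Schwarz inequality and Mehler's formula give
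$$gP^2\le g\sum_{|\beta|\le D}h_\beta^2\le\theta^{-D}g\sum_\beta\theta^{|\beta|}h_\beta^2=\theta^{-D}(1-\theta)^{-j}\,\N\Big(0,\frac{1+\theta}{1-\theta}I_j\Big).$$
With $\theta=1/(j+1)$, rejection sampling takes at most $3(j+1)^D$ trials in expectation.

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

We encode sparse parities as axis-aligned mixtures. The proof combines the orthogonality argument of \citet{blum} with moment matching as in \citet{wuyang}. Put $\tau=d^{-r/4}$ and $\sigma=1/(10r)$, and note that $r\le\log d$. Let $\gamma=\N(0,I_d)$.

\paragraph{An ideal family.} Let $U,V$ be independent standard Gaussians, let $X=\sqrt{1-\sigma^2}\,U+\sigma V$, and let $\chi(x)=\E[\mathrm{sign}\,U\mid X=x]$. The function $\chi$ is odd and bounded by $1$. Given $\mathrm{sign}\,U=\pm1$, the law of $X$ has density $1\pm\chi$ with respect to $\N(0,1)$. Also
$$\E[\mathrm{sign}(X)\chi(X)]=1-\tfrac2\pi\arcsin\sigma\ge1-\sigma.$$
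For each $\mathcal I\subseteq[d]$ of size $r$, put $\chi_{\mathcal I}(x)=\prod_{l\in\mathcal I}\chi(x_l)$ and $p_{\mathcal I}=(1+\chi_{\mathcal I})\gamma$. This is the uniform average of the product densities $\gamma\prod_{l\in\mathcal I}(1+\omega_l\chi(x_l))$ over sign vectors $\omega$ with $\prod_l\omega_l=1$. The event $\{\prod_{l\in\mathcal I}x_l>0\}$ has probability at least $(1+(1-\sigma)^r)/2\ge0.95$ under $p_{\mathcal I}$. By oddness, it has probability $1/2$ under every other $p_{\mathcal I'}$.

\paragraph{Reduction to $k$ components.} Let $\zeta=\tau/(8r)$, $R=\sqrt{2\log(2/\zeta)}$ and $n=\lceil6R^2/\sigma^2\rceil$. Replacing $\sqrt{1-\sigma^2}\,|U|$ by its minimum with $R$, denoted $W$, changes its law by at most $\zeta$ in total variation. By Carath\'eodory's theorem, some variable $W'$ supported on at most $n+1$ points of $[0,R]$ has the same first $n$ moments as $W$. Take $W'$ independent of $V$.

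The density of $W/\sigma+V$ with respect to $\N(0,1)$ is $\sum_a\E[(W/\sigma)^a]\,h_a/\sqrt{a!}$, and likewise for $W'$. Using $a!\ge(a/e)^a$, we obtain
$$\TV(W+\sigma V,\,W'+\sigma V)\le\Big(\sum_{a>n}\frac{(R/\sigma)^{2a}}{a!}\Big)^{1/2}\le2^{-n/2}\le\zeta.$$
Making this replacement, with the appropriate sign, in each coordinate of $\mathcal I$ gives an axis-aligned mixture $m_{\mathcal I}$ with $\TV(m_{\mathcal I},p_{\mathcal I})\le2r\zeta=\tau/4$. It has at most $(2n+2)^r$ components. Since $n=O(r^3\log d)=O(\log^4d)$, this number is at most $k$ when $c$ is small. Distinct mixtures $m_{\mathcal I}$ are at total variation distance at least $0.45-\tau/2>1/5$.

\paragraph{Counting queries.} The oracle answers $\E_\gamma\phi$ whenever this is a valid answer. It is valid for $m_{\mathcal I}$ if $|\E_\gamma[\phi\chi_{\mathcal I}]|\le\tau/2$. The functions $\chi_{\mathcal I}$ are orthogonal in $L^2(\gamma)$ and have norm at most $1$. By Bessel's inequality, each query violates this condition for at most $4/\tau^2$ sets $\mathcal I$.

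Fix the random bits of an algorithm that makes fewer than $d^{r/4}$ queries, and follow the run in which every answer is $\E_\gamma\phi$. This is the actual run for all but $4d^{3r/4}$ sets $\mathcal I$, and its output is within $1/10$ of at most one $m_{\mathcal I}$. For large $d$ there are $\binom dr\ge(d/r)^r\ge d^{0.9r}$ sets. The success probability for a uniformly random $\mathcal I$ is therefore at most $5d^{-0.15r}<2/3$. \qed

\section{Proofs of the examples}\label{app:examples}

In Example~\ref{ex:diag}, $\Sigma_i=\blk(\Sigma_i)$.

In Example~\ref{ex:scaled}, both $\Gamma_i$ and $\blk(\Gamma_i)$ have their spectra between the extreme eigenvalues of $\Gamma_i$, so $\Gamma_i$ satisfies \eqref{eq:class}. The claim follows from $\blk(W_i\Gamma_iW_i)=W_i\,\blk(\Gamma_i)\,W_i$.

In Example~\ref{ex:factor}, component $i$ is the average of $\N(\mu_i+U_iz,\Psi_i)$ over $z\sim\N(0,I_r)$. If $\|z\|\le2\sqrt r/\varepsilon$, let $z'$ be the nearest point of the grid of mesh $\varepsilon/(a\sqrt r)$. Otherwise, which happens with probability at most $\varepsilon^2/4$, let $z'=0$. Then $z'$ takes at most $(4ar/\varepsilon^2+3)^r$ values. Recall that $\Hel^2(\N(v,\Psi),\N(v',\Psi))\le\|\Psi^{-1/2}(v-v')\|^2/4$. By joint convexity, replacing $z$ by $z'$ yields an axis-aligned mixture at squared Hellinger distance at most $\varepsilon^2/16+\varepsilon^2/2\le\varepsilon^2$ from the original one. \qed

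\end{document}
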